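# Discretisation as a Selection Principle: Controlled Monte Carlo Diffusions Learn Stokes Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Controlled Monte Carlo Diffusion (CMCD) sampler learns a drift that carries a diffusion along a prescribed curve of densities. Among gradient fields this drift is unique, and it is the velocity of optimal transport. The implemented sampler uses a general vector field, for which the continuous-time loss has infinitely many zeros. We show that time discretisation selects one of them. As the number of steps $K$ grows, near-minimisers of the discrete KL loss converge to the solution of a weighted Stokes system, and $K$ times the optimal loss converges to its viscous dissipation. The controls need no regularity in time, and their Lipschitz constants may grow like $o(K^{1/4})$. The selected field is the optimal transport velocity exactly when two Hessians commute. On well-conditioned Gaussian annealing paths in $\mathbb R^d$, requiring a gradient can raise the leading coefficient of the loss from $O(1)$ to order $\sqrt d$.

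## 1 Introduction

A divergence between a forward and a backward diffusion can enforce transport between two distributions, but it rarely determines the transport. Vargas et al. (2024) emphasise the resulting need for a selection principle, and they designed CMCD to supply one. This paper identifies the principle at work in the objective that is actually trained.

**Controlled annealing.** Let $\pi_t=e^{-V_t}$, $t\in[0,T]$, be probability densities on $\mathbb R^d$ joining a prior to a target, with scores $s_t=-\nabla V_t$. CMCD compares the processes

$$
\begin{aligned}
\mathrm dY_t&=(v_t+\sigma^2s_t)(Y_t)\,\mathrm dt+\sigma\sqrt2\,\overrightarrow{\mathrm d}W_t,&Y_0&\sim\pi_0,\\
\mathrm dY_t&=(v_t-\sigma^2s_t)(Y_t)\,\mathrm dt+\sigma\sqrt2\,\overleftarrow{\mathrm d}W_t,&Y_T&\sim\pi_T,
\end{aligned}\tag{1}
$$

which share the control $v$. By Nelson's relation, their laws agree precisely when

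$$\partial_t\pi_t+\operatorname{div}(\pi_tv_t)=0.\tag{2}$$

**Gradients and nonuniqueness.** Equation (2) has one square-integrable solution of the form $\nabla\phi_t^*$. It has the least kinetic energy among all solutions and is a limit of concatenated Schrödinger bridges (Vargas et al., 2024, Propositions 3.2 and 3.4). However, Algorithm 1 of that paper replaces $\nabla\phi$ by a vector-valued network. For $d\ge2$, any field $w$ with $\operatorname{div}(\pi_tw_t)=0$ can then be added to a solution without changing the continuous-time loss.

The discretised loss is not flat in these directions, because the reversal of a Gaussian transition is generally not a Gaussian transition with the same variance. This leads to our question.

> Which solution of (2) do the minimisers of the $K$-step CMCD loss approach as $K\to\infty$?

The answer is the solution that deforms the mass least. With $e(v)=\frac12(\nabla v+\nabla v^\top)$ and the Frobenius norm, it minimises

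$$\mathcal E(v)=\int_0^T\!\!\int|e(v_t)|^2\,\mathrm d\pi_t\,\mathrm dt.\tag{3}$$

This is the viscous dissipation of a fluid whose viscosity is proportional to its density.

**Outline and contributions.** Section 2 derives (3) for a fixed smooth control and solves the associated variational problem. Section 3 contains the selection theorem and characterises when the selected field is a gradient. Section 4 solves the Gaussian case. Proofs of the general results are in the appendices.

## 2 From forward-backward chains to viscous flow

We work throughout under the following assumption.

**Assumption 2.1.** The function $V$ is smooth on $[0,T]\times\mathbb R^d$ and all its derivatives grow at most polynomially. The tensors $\nabla^2V$, $\nabla^3V$ and $\nabla^2\partial_tV$ are bounded, and $x\cdot\nabla V_t(x)\ge c|x|^2-C$ for some $c,C>0$.

Convexity is not required. The assumption covers geometric annealing from a Gaussian to a logistic regression posterior with Gaussian prior, or to a finite Gaussian mixture with a common covariance.

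### 2.1 The discretised loss

Set $h=T/K$, $t_k=kh$ and $\varepsilon=\sigma\sqrt{2h}$. A subscript $k$ denotes time $t_k$. A control is a sequence $f=(f_0,\dots,f_K)$ of vector fields, with size

$$\|f\|_{\mathrm{Lip}}=\max_k\big(|f_k(0)|+\operatorname{Lip}f_k\big).$$

We also regard $f$ as a function of time, equal to $f_k$ on $(t_{k-1},t_k]$. The two chains of the CMCD algorithm are

$$
\begin{aligned}
\mathbb Q:&\quad Y_{k+1}=Y_k+h(\sigma^2s_k+f_k)(Y_k)+\varepsilon\xi_k,&Y_0&\sim\pi_0,\\
\mathbb P:&\quad Y_k=Y_{k+1}+h(\sigma^2s_{k+1}-f_{k+1})(Y_{k+1})-\varepsilon\eta_k,&Y_K&\sim\pi_T.
\end{aligned}\tag{4}
$$

These equations define $\xi_k$ and $\eta_k$ as functions of the path. The $\xi_k$ are independent standard Gaussians under $\mathbb Q$, and so are the $\eta_k$ under $\mathbb P$. The loss

$$\mathcal L_K(f)=D_{\mathrm{KL}}(\mathbb Q\,\|\,\mathbb P)$$

is the gap between the log normalising constant and the evidence lower bound.

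Call $v$ *regular* if it is smooth on $[0,T]\times\mathbb R^d$, $\nabla v$ is bounded, and all derivatives of $v$ grow at most polynomially.

**Proposition 2.2 (Cost of discretisation).** *Let $v$ be a regular solution of (2), and take $f_k=v_{t_k}$. Then, in $L^p(\mathbb Q)$ for every $p<\infty$,*

$$\ln\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=-h\sum_{k=0}^{K-1}e(v_k)(Y_k):(\xi_k\xi_k^\top-I)+O(h).\tag{5}$$

*Moreover, $K\mathcal L_K(f)\to T\mathcal E(v)$ and $K\operatorname{Var}_{\mathbb Q}(\ln\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P})\to2T\mathcal E(v)$.*

The proof is a Taylor expansion, see Appendix B. Each summand in (5) is the error of a one-sample trace estimator (Hutchinson, 1989) for $\operatorname{div}v$, with the simulation noise as its probe. Its variance depends only on the symmetric part of $\nabla v$.

### 2.2 The field of least strain

Let $\mathcal R=\{x\mapsto a+\Omega x:\Omega^\top=-\Omega\}$ be the space of rigid fields, which is the kernel of $e$. A rigid field $r$ is a *symmetry* of $\pi_t$ if $r\cdot\nabla V_t\equiv0$. Nonzero symmetries exist only when $\pi_t$ is invariant under a one-parameter group of rotations. Let $\mathcal T\subset(0,T)$ be the open set of times with no nonzero symmetry.

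Write $\mathcal A_t$ for the set of fields $v\in H^1_{\mathrm{loc}}$ that solve (2) at time $t$ and have $e(v)\in L^2(\pi_t)$.

**Proposition 2.3 (The Stokes field).**

1. *For each $t$, the functional $\int|e(v)|^2\mathrm d\pi_t$ has a minimiser $v_t^*$ in $\mathcal A_t$, unique up to adding a symmetry.*
2. *A field $v\in\mathcal A_t$ is a minimiser if and only if, for some distribution $p$,*
$$\operatorname{div}\big(\pi_t\,e(v)\big)=\pi_t\nabla p.\tag{6}$$
3. *The value $\mathcal E(v^*)$ is finite and equals the infimum of $\mathcal E$ over regular solutions of (2).*

Equations (2) and (6) form a weighted Stokes system with pressure $p$. The proof is in Appendix A.

## 3 Selection by discretisation

### 3.1 The limit of the optimal controls

Proposition 2.2 does not determine the minimisers of $\mathcal L_K$. A control chosen for a given $K$ may violate (2), change abruptly between steps, or vary on short spatial scales. The next result shows that these freedoms bring no gain at leading order.

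**Theorem 3.1 (CMCD selects the Stokes field).** *Suppose that $\mathcal T$ has full measure in $(0,T)$. Let $M_K\to\infty$ with $M_K=o(K^{1/4})$. Then, for every $\sigma>0$,*

$$\lim_{K\to\infty}K\inf_{\|f\|_{\mathrm{Lip}}\le M_K}\mathcal L_K(f)=T\,\mathcal E(v^*).\tag{7}$$

*Let $f^K$ be controls in this class whose losses are within $o(1/K)$ of the infimum. Then $f^K\to v^*$ in distributions on $\mathcal T\times\mathbb R^d$. Moreover, on every ball $B_R$,*

$$\int_0^T\min_{r\in\mathcal R}\|f_t^K-v_t^*-r\|_{L^1(B_R)}\,\mathrm dt\longrightarrow0.\tag{8}$$

Neither the selected field nor the constant in (7) depends on the noise level.

The main step is Lemma C.1, which bounds the Fisher information of the sampler's marginals relative to $\pi_t$. Since each $f_k$ enters both a backward and a forward transition, the terms involving its variation in time telescope. Testing the backward noise against quadratic forms then extracts the strain. Appendices C and D give the details.

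**Remark 1 (The rigid part can oscillate).** The minimum over $\mathcal R$ in (8) cannot be removed. Take $d=1$ and $\pi_t=\mathcal N(0,1)$, so that $v^*=0$. For spatially constant $f_k$, put $\mu_0=0$ and $\mu_{k+1}=(1-\sigma^2h)\mu_k+hf_k$. Such controls affect only the means, and

$$\mathcal L_K(f)=\mathcal L_K(0)+\frac{\mu_K^2}{2}+\frac1{2\varepsilon^2}\sum_{k=1}^{K}\big(\mu_{k+1}-(2-\varepsilon^2)\mu_k+\mu_{k-1}\big)^2.$$

Choose $\mu_k=\varepsilon\chi(t_k)\sin(k\vartheta)$, where $2\cos\vartheta=2-\varepsilon^2$ and $0\ne\chi\in C_c^\infty(0,T)$. Each bracket is $O(\varepsilon^2h)$, so the added loss is $O(h^2)$. Yet $f_k=2\sigma^2\chi(t_k)\cos(k\vartheta)+o(1)$ converges only weakly.

### 3.2 Connection to optimal transport

**Proposition 3.2 (A commutator criterion).** *The gradient drift $\nabla\phi_t^*$ belongs to $\mathcal A_t$. It minimises the strain if and only if*

$$\nabla^2V_t\,\nabla^2\phi_t^*=\nabla^2\phi_t^*\,\nabla^2V_t\quad\text{on }\mathbb R^d.\tag{9}$$

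*Under the hypotheses of Theorem 3.1, every sequence of gradient controls with $\|f^K\|_{\mathrm{Lip}}\le M_K$ satisfies*

$$\liminf_K K\mathcal L_K(f^K)\ge T\mathcal E(\nabla\phi^*)=T\mathcal E(v^*)+T\mathcal E(\nabla\phi^*-v^*).\tag{10}$$

See Appendix D for the proof. Condition (9) holds in one dimension and for products of one-dimensional paths. When it fails, a gradient parameterisation has a strictly worse optimal evidence lower bound for all large $K$.

**Remark 2 (Further related work).** Escorting an annealed process by a solution of (2) goes back to Vaikuntanathan & Jarzynski (2008). Berner et al. (2025) prove that discrete sampler objectives converge to their continuous-time counterparts. That limit vanishes on every regular solution of (2). Theorem 3.1 concerns the next order, in the spirit of asymptotic development by $\Gamma$-convergence (Anzellotti & Baldo, 1993).

The mismatch of Gaussian kernels in samplers is discussed by Gritsaev et al. (2025) and Jutras-Dube et al. (2025). For diffusion models with fixed noising, the resulting $1/K$ error and its reduction by covariance matching are analysed by Reeves & Pfister (2025) and Akhtar et al. (2026). Proposition 2.2 rests on the same mechanism. In that setting the optimal mean is a conditional expectation, so no selection problem arises.

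Viscous dissipation has been used to define shape metrics (Wirth et al., 2011), and Jacobian penalties have been added by design to normalising flows (Finlay et al., 2020). Weighted Korn inequalities and the role of rotational symmetry are treated by Carrapatoso et al. (2022), following Desvillettes & Villani (2002). Lemma A.1 is a version of such an inequality, and we claim no novelty for it.

## 4 Examples

**Gaussian paths.** Let $\pi_t=\mathcal N(m_t,P_t^{-1})$. Suppose that $P_t$ has distinct eigenvalues $\nu_i$, with smooth orthonormal eigenvectors $q_i$. Then

$$v_t^*(x)=\dot m_t+\sum_i\Big(-\frac{\dot\nu_i}{2\nu_i}\,q_iq_i^\top+\dot q_iq_i^\top\Big)(x-m_t).\tag{11}$$

Indeed, the matrix $A$ in (11) satisfies $\dot P=-A^\top P-PA$, which is (2). Its symmetric part commutes with $P$, so (6) holds with a quadratic pressure. The sampler therefore stretches the principal axes and turns them rigidly. The rotation is the adiabatic transport of Kato (1950).

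The gradient solution has the symmetric matrix $A_{ij}=-\dot P_{ij}/(\nu_i+\nu_j)$, where $\dot P_{ij}=q_i^\top\dot Pq_j$. Hence

$$\mathcal E(v^*)=\frac14\int_0^T\sum_i\frac{\dot\nu_i^2}{\nu_i^2}\,\mathrm dt,\qquad
\mathcal E(\nabla\phi^*)-\mathcal E(v^*)=\int_0^T\sum_{i\ne j}\frac{\dot P_{ij}^2}{(\nu_i+\nu_j)^2}\,\mathrm dt.\tag{12}$$

Along a geometric path, the two energies agree exactly when the prior and target covariances commute. They therefore generically differ for an anisotropic mean-field prior and a correlated target.

**A separation in dimension.** Take $T=1$, $0<\beta\le\frac12$, and the geometric path with precision

$$P_t=\begin{pmatrix}3/2&b_t\\ b_t&1/2\end{pmatrix},\qquad b_t=\beta(2t-1).$$

Its eigenvalues are $1\pm\gamma_t$, where $\gamma_t=(\frac14+b_t^2)^{1/2}\in[\frac12,\frac1{\sqrt2}]$. We have $|\dot\gamma_t|\le4\beta^2$ and, in the eigenbasis, $\dot P_{12}^2=\dot b_t^2-\dot\gamma_t^2\ge2\beta^2$. The two quantities in (12) are thus at most $49\beta^4$ and at least $\beta^2$, respectively.

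In dimension $d=2n$, take $n$ such blocks with $\beta=\frac12n^{-1/4}$. Multiply them by distinct constants in $[1,2]$. This leaves (12) unchanged, makes the spectrum simple, and keeps the condition number below $12$. With infima over the class in Theorem 3.1,

$$\lim_K K\inf_f\mathcal L_K(f)<4,\qquad\liminf_K K\inf_{f\text{ gradient}}\mathcal L_K(f)\ge\sqrt{d/32}.$$

## 5 Discussion

Time discretisation gives CMCD a selection principle even when its control is not a gradient. The selected field minimises deformation, and it can be much cheaper to simulate than the field of least kinetic energy.

Our results concern global near-minimisers of the KL loss, for a fixed annealing path and uniform steps. We have not analysed the training dynamics or the minimisers of the log-variance loss. We do not claim that the exponent $1/4$ is optimal, and we make no statement about controls whose Lipschitz constants grow faster.

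## A The weighted Stokes problem

Constants $c,C$ may depend on $V,T,\sigma,d$, but not on $t$, $K$ or the control $f$. Put $\langle x\rangle=1+|x|$ and $\operatorname{div}_\pi w=\operatorname{div}w+s\cdot w$. Then (2) reads $\operatorname{div}_\pi v=\partial_tV$.

### A.1 Functional inequalities

Fix a smooth even probability density $\kappa$ supported in $B_1$. Let $\Pi$ be the projection onto $\mathcal R$ in $L^2(\kappa\,\mathrm dx)$. We use two published inequalities.

First, the Korn–Poincaré inequality (Temam, 1985) states that, for $q\in\{1,2\}$ and $R\ge1$,

$$\|w-\Pi w\|_{L^q(B_R)}\le C_R\|e(w)\|_{L^q(B_R)}.\tag{13}$$

For $q=2$, the left side may be replaced by the $H^1(B_R)$ norm.

Second, the drift condition in Assumption 2.1 implies, uniformly in $t$, the Poincaré inequality (Bakry et al., 2008)

$$\operatorname{Var}_{\pi_t}(\psi)\le C\int|\nabla\psi|^2\,\mathrm d\pi_t.\tag{14}$$

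By truncation, it applies to every $\psi\in H^1_{\mathrm{loc}}$ for which the right side is finite.

For the rest of this subsection, fix $t$ and write $\|\cdot\|$ for the $L^2(\pi)$ norm. Two integrations by parts give, for compactly supported $w$,

$$\int\operatorname{tr}\big((\nabla w)^2\big)\,\mathrm d\pi=\|\operatorname{div}_\pi w\|^2-\int w^\top\nabla^2V\,w\,\mathrm d\pi.\tag{15}$$

Thus $\operatorname{div}_\pi:H^1(\pi)\to L^2(\pi)$ is bounded, and (15) extends to $H^1(\pi)$. Identifying $w$ with a one-form, we also have

$$\operatorname{tr}\big((\nabla w)^2\big)=2|e(w)|^2-|\nabla w|^2=|\nabla w|^2-|\mathrm dw|^2.\tag{16}$$

**Lemma A.1 (Korn inequality).** *For $w\in H^1_{\mathrm{loc}}$, we have $\|w-\Pi w\|_{H^1(\pi)}\le C\|e(w)\|$.*

*Proof.* Assume $\Pi w=0$. Let $z$ be zero or a coordinate unit vector, and let $n$ be a unit vector. For a large fixed $R$, the weight $W(r)=r^{d-1}\pi(z+rn)$ satisfies $W'\le-crW$ on $[R,\infty)$. If $\psi(R)=0$, then for every $b>R$,

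$$c\int_R^br^2\psi^2W\le-\int_R^br\psi^2W'\le\int_R^b(\psi^2+2r|\psi\psi'|)W.$$

Taking $R^2\ge2/c$ gives $\int_R^\infty r^2\psi^2W\le C\int_R^\infty|\psi'|^2W$.

The derivative of $r\mapsto n\cdot w(z+rn)$ is $n^\top e(w)n$. Multiply this function by a cutoff that vanishes at $R$ and equals one beyond $R+1$. Applying the preceding inequality and integrating over $n$, we obtain

$$\|(x-z)\cdot w\|\le C\|e(w)\|+C\|w\|_{L^2(B_{R+2})}\le C\|e(w)\|,$$

where the last step uses (13). Taking differences between the choices of $z$ gives $\|w\|\le C\|e(w)\|$.

Finally, (15) and (16) give $\|\nabla(\chi w)\|^2\le2\|e(\chi w)\|^2+C\|\chi w\|^2$ for $\chi\in C_c^\infty$. Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. ∎

Define

$$N_t=\{w\in H^1(\pi_t):\operatorname{div}_{\pi_t}w=0\},\qquad N_t^c=\{J/\pi_t:J\in C_c^\infty,\ \operatorname{div}J=0\}.$$

**Lemma A.2 (Density).** *The only curl-free element of $N_t$ is zero, and $N_t^c$ is dense in $N_t$ for the $H^1(\pi_t)$ norm.*

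*Proof.* If $w=\nabla\psi\in N_t$, then $\psi\in H^1(\pi)$ by (14). Hence $\|w\|^2=-\int\psi\operatorname{div}_\pi w\,\mathrm d\pi=0$.

For density we use the cutoff method of Gaffney (1954). By (15) and (16), $\|w\|^2+\|\mathrm dw\|^2$ defines an equivalent Hilbert norm on $N_t$. Suppose that $w\in N_t$ is orthogonal to $N_t^c$ in this norm.

Let $\mathrm d^*$ be the formal adjoint of $\mathrm d$ in $L^2(\pi)$. It maps smooth compactly supported two-forms into $N_t^c$. Therefore $\omega=\mathrm dw$ satisfies $\omega+\mathrm d\mathrm d^*\omega=0$. Since also $\mathrm d\omega=0$, elliptic regularity shows that $\omega$ is smooth. Pairing the equation with $\chi^2\omega$ gives

$$\|\chi\omega\|^2+\|\chi\,\mathrm d^*\omega\|^2\le C\|\nabla\chi\|_\infty\|\chi\,\mathrm d^*\omega\|\,\|\omega\|.$$

Thus $\|\chi\omega\|\le C\|\nabla\chi\|_\infty\|\omega\|$. Letting $\chi\uparrow1$ as before yields $\omega=0$, and so $w=0$. ∎

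### A.2 Proof of Proposition 2.3

**A regular solution.** For $|x|\ge R$, with $R$ large, set

$$b_t(x)=-\int_1^\infty\partial_tV_t(rx)\,e^{V_t(x)-V_t(rx)}\,r^{d-1}\,\mathrm dr.$$

Then $\operatorname{div}(\pi_tb_tx)=\int_1^\infty\partial_r[r^d\partial_t\pi_t(rx)]\,\mathrm dr=-\partial_t\pi_t(x)$. Assumption 2.1 gives

$$V(rx)-V(x)\ge c(r^2-1)|x|^2,\qquad|r\nabla V(rx)-\nabla V(x)|\le C(r^2-1)|x|,$$

together with $|\partial_tV|\le C\langle x\rangle^2$ and $|\nabla\partial_tV|\le C\langle x\rangle$. For fixed $n,j\ge0$,

$$\int_1^\infty r^n(r^2-1)^je^{-c(r^2-1)|x|^2}\,\mathrm dr=O(|x|^{-2-2j}).$$

It follows that $|b|\le C$ and $|\nabla b|\le C/|x|$. All higher derivatives grow at most polynomially.

Let $\chi$ be smooth, zero near $\overline B_R$ and one outside $B_{2R}$. The function $\partial_t\pi_t+\operatorname{div}(\pi_t\chi b_tx)$ is smooth, is supported in $\overline B_{2R}$, and has integral zero. Integrating one coordinate at a time writes it as $\operatorname{div}J_t$, with $J$ smooth in $(t,x)$ and compactly supported. Then $v^0=\chi bx-J/\pi$ is a regular solution of (2).

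**Parts 1 and 2.** By Lemma A.1, $\mathcal A_t=v_t^0+N_t$. For a minimising sequence $v^n$, the fields $v^n-\Pi v^n$ are bounded in $H^1(\pi_t)$. The constraint then bounds $\operatorname{div}_\pi\Pi v^n$ in $L^2(\pi_t)$. Since $\mathcal R$ is finite-dimensional, $\Pi v^n$ is bounded after subtracting symmetries. A weak limit is a minimiser.

Strict convexity determines its strain, so two minimisers differ by a symmetry. Minimality is equivalent to $e(v)\perp e(N_t)$, and by Lemma A.2 to $e(v)\perp e(N_t^c)$. The latter says that $\pi^{-1}\operatorname{div}(\pi e(v))$ annihilates all divergence-free test fields. By de Rham's theorem, this holds exactly when it is a gradient.

**Part 3.** Consider the regular solutions

$$v^0+\pi_t^{-1}\sum_{i=1}^n\psi_i(t)J_i(x),$$

with smooth $\psi_i$ and divergence-free $J_i\in C_c^\infty$. Their strains form an affine subspace of $L^2(\pi_t\,\mathrm dx\,\mathrm dt)$. Let $E$ be the element of least norm in its closure.

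Passing to a subsequence of an approximating sequence shows that $E_t\in\overline{e(\mathcal A_t)}$ for almost every $t$. Testing the orthogonality relation with a countable dense family of fields $J$ gives $E_t\perp e(N_t^c)$ for almost every $t$. By Lemma A.2, these two properties imply $E_t=e(v_t^*)$. This proves measurability of the strain and part 3. ∎

## B Proof of Proposition 2.2

Here constants may depend on $v$. Write $\ell=\ln(\mathrm d\mathbb Q/\mathrm d\mathbb P)=\sum_k\ell_k$. With $t=t_k$, $x=Y_k$ and $y=Y_{k+1}$,

$$\ell_k=V_{t+h}(y)-V_t(x)+\tfrac12(|\eta_k|^2-|\xi_k|^2),$$

$$\eta_k-\xi_k=\frac\varepsilon2\big(s_t(x)+s_{t+h}(y)\big)+\frac\varepsilon{2\sigma^2}\big(v_t(x)-v_{t+h}(y)\big).$$

Regard these as smooth functions of $\varepsilon$ at fixed $(t,x,\xi)$, with $\xi=\xi_k$ and $h=\varepsilon^2/(2\sigma^2)$. Up to terms of order $\varepsilon^3$,

$$
\begin{aligned}
V_{t+h}(y)-V_t(x)&=-\varepsilon s\cdot\xi+h(\partial_tV-s\cdot v-\sigma^2|s|^2)-\tfrac{\varepsilon^2}2\xi^\top\nabla s\,\xi,\\
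\tfrac12(|\eta_k|^2-|\xi|^2)&=\varepsilon s\cdot\xi+h(\sigma^2|s|^2-\xi^\top\nabla v\,\xi)+\tfrac{\varepsilon^2}2\xi^\top\nabla s\,\xi.
\end{aligned}
$$

Adding and using (2) gives

$$\ell_k=-h\,e(v_t)(x):(\xi\xi^\top-I)+\varepsilon^3F(t,x,\xi)+O(\varepsilon^4),$$

where $F$ and the remainder constant are polynomially bounded in $(x,\xi)$.

The function $\ell_k$ is invariant under $(\varepsilon,\xi)\mapsto(-\varepsilon,-\xi)$. Hence $F$ is odd in $\xi$, and the cubic terms are martingale differences. The drift has linear growth, so all moments of $Y_k$ are bounded uniformly in $k$ and $K$. By Burkholder's inequality, the cubic terms sum to $O(\sqrt K\varepsilon^3)=O(h)$ in $L^p$. The remainders also sum to $O(h)$. This proves (5), and shows that $\|\ell\|_{L^p(\mathbb Q)}=O(\sqrt h)$.

The Euler scheme converges to the forward diffusion in (1), whose marginals are $\pi_t$. Therefore

$$\mathbb E_{\mathbb Q}\ell^2=2h^2\sum_k\mathbb E_{\mathbb Q}|e(v_k)(Y_k)|^2+O(h^{3/2})=2h\mathcal E(v)+o(h).$$

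The same argument for the path $\pi_{T-t}$ and control $-v_{T-t}$ gives $\mathbb E_{\mathbb P}\ell^4=O(h^2)$. Now $\mathcal L_K=\mathbb E_{\mathbb Q}[e^{-\ell}-1+\ell]$. Splitting this expectation at $\ell=-1$ yields

$$\big|\mathcal L_K-\tfrac12\mathbb E_{\mathbb Q}\ell^2\big|\le C\,\mathbb E_{\mathbb Q}|\ell|^3+\mathbb P(\ell<-1)=O(h^{3/2}).$$

Both limits follow. ∎

## C Estimates for arbitrary controls

All expectations in this appendix are under $\mathbb Q$. Suppose $\|f\|_{\mathrm{Lip}}\le M$ with $M\ge1$, and put

$$\lambda=M\sqrt h,\qquad a_k=\frac h\varepsilon(\sigma^2s_k+f_k),\qquad\theta_k=a_k(Y_k)-a_{k+1}(Y_{k+1}).$$

Then $\varepsilon\le C\lambda$ and $\|a\|_{\mathrm{Lip}}\le C\lambda$. Because the chains share their control, (4) gives

$$\eta_k=\xi_k+\varepsilon s_{k+1}(Y_{k+1})+\theta_k.\tag{17}$$

Let $\rho_k$ be the density of $Y_k$, and define

$$g_k=\nabla\ln(\rho_k/\pi_k),\qquad\mathcal I_k=\mathbb E|g_k(Y_k)|^2,\qquad m_k=\mathbb E\langle Y_k\rangle^2.$$

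These quantities are finite, since $\rho_0=\pi_0$ and each later marginal is a Gaussian convolution with finite moments. For every Lipschitz field $b$,

$$\mathbb E[(g_k\cdot b)(Y_k)]=-\mathbb E[\operatorname{div}_{\pi_k}b(Y_k)].\tag{18}$$

Taking $b(x)=x$ gives $cm_k\le C+\sqrt{m_k\mathcal I_k}$. Also, Cauchy–Schwarz gives $\|\rho_k-\pi_k\|_{L^1}^2\le4\operatorname{Var}_{\pi_k}\sqrt{\rho_k/\pi_k}$. Together with (14), we obtain

$$m_k\le C(1+\mathcal I_k),\qquad\|\rho_k-\pi_k\|_{L^1}\le C\sqrt{\mathcal I_k}.\tag{19}$$

Finally, the chain rule for the KL divergence, applied backwards in time, gives

$$\mathcal L_K(f)=D_{\mathrm{KL}}(\rho_K\|\pi_T)+\sum_{k=0}^{K-1}\delta_k,\qquad
\delta_k=\mathbb E\,D_{\mathrm{KL}}\big(\operatorname{Law}(\eta_k\mid Y_{k+1})\,\big\|\,\mathcal N(0,I)\big).\tag{20}$$

### C.1 The marginals follow the annealing path

**Lemma C.1.** *There is $\lambda_0>0$ such that, whenever $\lambda\le\lambda_0$ and $\mathcal L_K(f)\le1$,*

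$$h\sum_{k=1}^K\mathcal I_k+\sum_{k=0}^{K-1}\mathbb E|\theta_k|^2\le C\big(\mathcal L_K(f)+\lambda^2\big).\tag{21}$$

*Proof.* Fix $k$ and write $X=Y_k$, $Y=Y_{k+1}$. Let $\delta(Y)$ be the conditional divergence in (20). The point $\widehat X=X+\varepsilon\eta_k$ is a function of $Y$:

$$\widehat X=\hat x(Y),\qquad\hat x=\mathrm{id}-\varepsilon a_{k+1}+\varepsilon^2s_{k+1},\qquad\|\hat x-\mathrm{id}\|_{\mathrm{Lip}}\le C\varepsilon\lambda.$$

Write $\bar b=b*\mathcal N(0,\varepsilon^2I)$. Pinsker's inequality and the inequality $W_2^2(q,\mathcal N(0,I))\le2D_{\mathrm{KL}}(q\|\mathcal N(0,I))$ of Talagrand (1996) imply

$$
\begin{gathered}
|\mathbb E[b(X)\mid Y]-\bar b(\widehat X)|\le C\min\{\|b\|_\infty,\varepsilon\operatorname{Lip}b\}\sqrt{\delta(Y)},\\
|\mathbb E[\eta_k\mid Y]|^2\le2\delta(Y),\qquad\mathbb E[|\eta_k|^2\mid Y]\le C(1+\delta(Y)).
\end{gathered}\tag{22}
$$

Differentiating the Gaussian convolution gives $\mathbb E[\xi_k\mid Y]=-\varepsilon\nabla\ln\rho_{k+1}(Y)$. Conditioning (17) on $Y$ and using (22), we find

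$$\varepsilon g_{k+1}(Y)=\bar a_k(\widehat X)-a_{k+1}(Y)+\zeta(Y),\qquad\mathbb E|\zeta(Y)|^2\le C\delta_k.\tag{23}$$

Set $D_k=\mathbb E[\operatorname{div}_{\pi_k}a_k(Y_k)]$. Multiplying (23) by $g_{k+1}(Y)$ and applying (18) gives

$$\varepsilon\mathcal I_{k+1}\le D_{k+1}-\mathbb E\big[\operatorname{div}_{\pi_{k+1}}(\bar a_k\circ\hat x)(Y)\big]+C\sqrt{\mathcal I_{k+1}\delta_k}.\tag{24}$$

We compare the expectation in (24) with $D_k$. For its divergence part, the chain rule and (22) with $b=\operatorname{div}a_k$ give

$$\mathbb E[\operatorname{div}(\bar a_k\circ\hat x)(Y)]=\mathbb E[\operatorname{div}a_k(X)]+O(\varepsilon\lambda^2+\lambda\sqrt{\delta_k}).$$

For its score part, put $U=a_k(X)-\bar a_k(\widehat X)$, so that $|U|\le C\varepsilon\lambda(1+|\eta_k|)$. Decompose

$$s_k(X)\cdot a_k(X)=s_k(X)\cdot\bar a_k(\widehat X)+s_k(\widehat X)\cdot U+\big(s_k(X)-s_k(\widehat X)\big)\cdot U.$$

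Assumption 2.1 gives $|\bar s_k-s_k|\le C\varepsilon^2$ and $|s_{k+1}(x)-s_k(x)|\le Ch\langle x\rangle$. Also $|\bar a_k(\widehat X)|\le C\lambda\langle Y\rangle$. By (22), the conditional expectations of the three terms are, in order,

$$
\begin{gathered}
s_{k+1}(Y)\cdot\bar a_k(\widehat X)+O\big(\varepsilon\lambda^2\langle Y\rangle^2+\varepsilon\lambda\langle Y\rangle\sqrt{\delta(Y)}\big),\\
O\big(\varepsilon\lambda\langle Y\rangle\sqrt{\delta(Y)}\big),\qquad O\big(\varepsilon^2\lambda(1+\delta(Y))\big).
\end{gathered}
$$

Since $\delta_k\le1$, inequality (24) becomes

$$\varepsilon\mathcal I_{k+1}\le D_{k+1}-D_k+C\Big(\varepsilon\lambda^2m_{k+1}+\lambda\sqrt{m_{k+1}\delta_k}+\sqrt{\mathcal I_{k+1}\delta_k}\Big).$$

Multiply by $\varepsilon$, and use Young's inequality and (19). For $\lambda_0$ small enough,

$$\tfrac12\varepsilon^2\mathcal I_{k+1}\le\varepsilon(D_{k+1}-D_k)+C(\varepsilon^2\lambda^2+\delta_k).\tag{25}$$

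We have $D_0=0$. The density $\pi_T$ has a finite square-exponential moment and $D_{\mathrm{KL}}(\rho_K\|\pi_T)\le1$, so the entropy inequality gives $m_K\le C$. Hence $\varepsilon|D_K|\le C\varepsilon\lambda\le C\lambda^2$. Summing (25) bounds the first sum in (21).

For the second sum, (23) gives $\theta_k=\varepsilon g_{k+1}(Y)-\zeta(Y)+U$. Thus $\mathbb E|\theta_k|^2\le C(\varepsilon^2\mathcal I_{k+1}+\delta_k+\varepsilon^2\lambda^2)$, and summing completes the proof. ∎

### C.2 Strain and continuity

For matrix fields on $(0,T)\times\mathbb R^d$, write $(\cdot,\cdot)_*$ and $\|\cdot\|_*$ for the inner product and norm of $L^2(\pi_t\,\mathrm dx\,\mathrm dt)$. Let $\mathcal S_A$ consist of the symmetric matrix fields that are measurable in $t$, smooth in $x$, supported in $B_A$, and satisfy $|S|\le A$ and $|\nabla S|\le AM_K$.

**Lemma C.2.** *Suppose $1\le M_K=o(K^{1/4})$, $\|f^K\|_{\mathrm{Lip}}\le M_K$ and $\mathcal L_K(f^K)=O(h)$. For every fixed $A$,*

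$$\sup_{S\in\mathcal S_A}\Big\{2(S,e(f^K))_*-\|S\|_*^2\Big\}\le\frac{\mathcal L_K(f^K)}h+o(1).\tag{26}$$

*For every $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$,*

$$\int_0^T\!\!\int(\partial_t\varphi+f^K\cdot\nabla\varphi)\,\mathrm d\pi_t\,\mathrm dt\longrightarrow0.\tag{27}$$

*Proof.* Write $M=M_K$ and $f=f^K$. The growth condition says that $M\lambda\to0$. By Lemma C.1 and (19),

$$h\sum_k\mathcal I_k+\sum_k\mathbb E|\theta_k|^2=O(\lambda^2),\qquad h\sum_km_k=O(1),\qquad h\sum_k\|\rho_k-\pi_k\|_{L^1}=O(\lambda).\tag{28}$$

**Strain.** First take a sequence $S_1,\dots,S_K$ with the spatial bounds defining $\mathcal S_A$. For a small symmetric matrix $B$ and a standard Gaussian $\xi$,

$$\ln\mathbb E\,e^{B:(\xi\xi^\top-I)}=-\tfrac12\ln\det(I-2B)-\operatorname{tr}B=|B|^2+O(|B|^3).$$

Apply the entropy inequality conditionally on $Y_{k+1}$, with $B=-hS_{k+1}(Y_{k+1})$. In the following formulas, all fields have index $k+1$ and are evaluated at $Y_{k+1}$. We obtain

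$$\delta_k\ge-h\,\mathbb E[S:(\eta_k\eta_k^\top-I)]-h^2\,\mathbb E|S|^2-C_Ah^3.\tag{29}$$

Gaussian integration by parts in $\xi_k$, conditionally on $Y_k$, gives

$$
\begin{aligned}
\mathbb E[S:(\xi_k\xi_k^\top-I)]&=\varepsilon^2\,\mathbb E[\operatorname{div}\operatorname{div}S],\\
2\varepsilon\,\mathbb E[\xi_k\cdot Ss]&=2\varepsilon^2\,\mathbb E[s\cdot\operatorname{div}S+S:\nabla s],\\
2\,\mathbb E[\xi_k\cdot S\theta_k]&=\mathbb E[2\varepsilon\,\theta_k\cdot\operatorname{div}S-2h\,S:\nabla f-\varepsilon^2S:\nabla s].
\end{aligned}
$$

Put $z=\operatorname{div}S+Ss$ and expand $\eta_k\eta_k^\top$ using (17). The terms with coefficient $\varepsilon^2$ add up to $\operatorname{div}_\pi z$. By (18), we arrive at the exact identity

$$\mathbb E[S:(\eta_k\eta_k^\top-I)]=\mathbb E\big[-2h\,S:e(f)-\varepsilon^2g\cdot z+2\varepsilon\,z\cdot\theta_k+\theta_k\cdot S\theta_k\big].\tag{30}$$

Since $|z(x)|\le C_AM\langle x\rangle$, Cauchy–Schwarz and (28) bound the sum over $k$ of the last three terms by $O(M\lambda)$. Insert (30) into (29), sum, and divide by $h$. Replacing $\rho_k$ by $\pi_k$ costs another $O(M\lambda)$. Therefore, uniformly in the sequence $(S_k)$,

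$$h\sum_{k=1}^K\int\big(2S_k:e(f_k)-|S_k|^2\big)\,\mathrm d\pi_k\le\frac{\mathcal L_K(f)}h+O(M\lambda).$$

For $S\in\mathcal S_A$, apply this with $S_k=S(t_{k-1}+u,\cdot)$ and average over $u\in(0,h)$. Replacing $\pi_k$ by $\pi_t$ costs $O(Mh)$. This proves (26).

**Continuity.** We have $\mathbb E[\varphi_{k+1}(Y_{k+1})\mid Y_k]=\bar\varphi_{k+1}(Y_k+\varepsilon a_k(Y_k))$, and $\bar\varphi=\varphi+\sigma^2h\Delta\varphi+O(h^2)$. Taylor's formula gives

$$\mathbb E[\varphi_{k+1}(Y_{k+1})-\varphi_k(Y_k)]=h\int\big(\partial_t\varphi+f_k\cdot\nabla\varphi+\sigma^2\operatorname{div}_{\pi_k}\nabla\varphi\big)\,\mathrm d\rho_k+O(h\lambda^2m_k).$$

The left side sums to zero. By (28), replacing $\rho_k$ by $\pi_k$ costs $O(M\lambda)$ in total, and the divergence term then integrates to zero. Passing from the sum to the time integral costs $O(Mh)$. This proves (27). ∎

## D Proofs for Section 3

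### D.1 Proof of Theorem 3.1

Every regular solution of (2) is admissible for large $K$. Propositions 2.2 and 2.3 therefore give the upper bound in (7).

For the lower bound, take any admissible controls and any subsequence along which $\mathcal L_K(f^K)/h\to\Lambda<\infty$. Write $\kappa_\tau=\tau^{-d}\kappa(\cdot/\tau)$. For matrices, put $\operatorname{sgn}E=E/|E|$, with $\operatorname{sgn}0=0$.

**Step 1: compactness modulo rigid fields.** Fix $R\ge1$, set $\tau=1/M_K$, and define

$$S=\pi_t^{-1}\Big[\kappa_\tau*\big(\mathbf 1_{B_R}\operatorname{sgn}e(\kappa_\tau*f^K)\big)\Big].$$

This field belongs to $\mathcal S_A$ for some $A$ independent of $K$, and

$$(S,e(f^K))_*=\|e(\kappa_\tau*f^K)\|_{L^1((0,T)\times B_R)}.$$

By (26), this quantity is bounded. Since $|\kappa_\tau*f^K-f^K|\le1$, inequality (13) bounds $f^K-\Pi f^K$ in $L^1((0,T)\times B_R)$. Along a further subsequence, these fields converge in distributions to some $u$ with $\Pi u=0$.

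For fixed test fields $S$, (26) gives $2(S,e(u))_*-\|S\|_*^2\le\Lambda$. Hence $e(u)$ is a square-integrable function, and

$$\|e(u)\|_*^2\le\Lambda.\tag{31}$$

Applying the $H^1$ form of (13) to space-time mollifications of $u$ shows that $u\in L^2(0,T;H^1(B_R))$ for every $R$.

**Step 2: the rigid part.** Fix a basis $(r_j)$ of $\mathcal R$, and write $\Pi f_t^K=\sum_jc_j^K(t)r_j$. For $t\in\mathcal T$, the functions $\operatorname{div}(\pi_tr_j)$ are linearly independent. Near any such time, we can therefore choose $p_t^j\in C_c^\infty(\mathbb R^d)$, smooth in $t$ and supported in a common ball, with $\int r_i\cdot\nabla p_t^j\,\mathrm d\pi_t=\mathbf 1_{i=j}$.

Use $\varphi=\psi(t)p_t^j(x)$ in (27). It follows that $c_j^K$ converges in distributions to the locally integrable function

$$c_j(t)=\int p_t^j\,\partial_t\pi_t\,\mathrm dx-\int u_t\cdot\nabla p_t^j\,\mathrm d\pi_t.$$

Thus $f^K\to v:=u+\sum_jc_jr_j$ in distributions on $\mathcal T\times\mathbb R^d$. By (27) and (31), $v_t\in\mathcal A_t$ for almost every $t$. Consequently,

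$$\Lambda\ge\mathcal E(v)\ge\mathcal E(v^*).\tag{32}$$

This proves (7). For near-minimisers we have $\Lambda=\mathcal E(v^*)$, so uniqueness in Proposition 2.3 forces $v=v^*$. Every subsequence has a further subsequence with this limit, so the whole sequence converges. In particular, $u=v^*-\Pi v^*$.

**Step 3: strong convergence.** Continue with near-minimisers, and write $E=e(v^*)$. Fix $R,n\ge1$, set $\tau=1/(nM_K)$, and define

$$S^K=\pi_t^{-1}\Big[\kappa_\tau*\Big(\mathbf 1_{B_R}\operatorname{sgn}\big(\kappa_\tau*(e(f^K)-E)\big)\Big)\Big].$$

Then $\|S^K\|_*\le C_R$. For a fixed symmetric test field $S^0$ and $\beta>0$, apply (26) to $S^0+\beta S^K$. Since $(S^0,e(f^K))_*\to(S^0,E)_*$ and $\Lambda=\|E\|_*^2$, we obtain

$$2\beta\limsup_K(S^K,e(f^K)-E)_*\le\|S^0-E\|_*^2+2\beta C_R\|S^0-E\|_*+\beta^2C_R^2.$$

Let $S^0\to E$, then divide by $\beta$ and let $\beta\to0$. By the definition of $S^K$, this shows that

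$$\|e(\kappa_\tau*(f^K-u))\|_{L^1((0,T)\times B_R)}\to0.$$

Use (13) and the bound $|\kappa_\tau*f^K-f^K|\le1/n$. With all norms in $L^1((0,T)\times B_R)$,

$$\limsup_K\|(\mathrm{id}-\Pi)(f^K-v^*)\|\le C_R\Big(\frac1n+\sup_{\tau\le1/n}\|\kappa_\tau*u-u\|\Big).$$

Letting $n\to\infty$ proves (8). ∎

### D.2 Proof of Proposition 3.2

Fix $t$. The function $\partial_tV$ belongs to $L^2(\pi)$ and has mean zero. By (14) and the Lax–Milgram theorem, the equation $\operatorname{div}_\pi\nabla\phi^*=\partial_tV$ has a solution in $H^1(\pi)$, unique up to constants. It is smooth by elliptic regularity.

Apply (15) and the second form of (16) to $\chi\nabla\phi^*$, and let $\chi\uparrow1$. This gives $\nabla\phi^*\in H^1(\pi)$, so $\nabla\phi^*\in\mathcal A_t$.

Direct differentiation yields

$$\pi^{-1}\operatorname{div}(\pi\nabla^2\phi^*)=\nabla(\operatorname{div}_\pi\nabla\phi^*)+\nabla^2V\,\nabla\phi^*.$$

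By (6), $\nabla\phi^*$ minimises the strain exactly when the last term is curl-free. The third derivatives of $V$ cancel in its curl, leaving

$$\partial_j(\nabla^2V\,\nabla\phi^*)_i-\partial_i(\nabla^2V\,\nabla\phi^*)_j=\big(\nabla^2V\,\nabla^2\phi^*-\nabla^2\phi^*\,\nabla^2V\big)_{ij}.$$

This proves criterion (9).

If the controls $f^K$ are gradients, every limit $v$ from Step 2 is curl-free. Then $v_t-\nabla\phi_t^*$ is a curl-free element of $N_t$, and it vanishes by Lemma A.2. The first inequality in (32) now gives the bound in (10). The equality in (10) follows from $e(v_t^*)\perp e(N_t)$. ∎
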